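# Heterogeneous Decision Making in Mixed Traffic: The Exact Worst-Case Regret of Lookahead Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

An automated vehicle (AV) sharing the road with a human-driven vehicle (HV) has to plan on inaccurate predictions of the human. Wang, Fang and Zhang (2025) studied an AV that optimizes $L$ actions, executes the first, and reuses the optimized value as its next terminal value. Their regret bound compounds the prediction error polynomially in $L$. We determine the worst-case regret of this planner over Lipschitz systems exactly, for every lookahead length, number of interactions, discount factor and prediction-error law. The formula shows that prediction bias does not compound with $L$. Prediction spread causes a separate loss, because a plan cannot react to the errors inside its own window. When the state prediction error is a diffusion, we prove a sharper bound that is tight within a factor of 6. With $H=1/(1-\gamma)$, it improves the earlier long-lookahead bound by factors of order $H^2$ in the bias and $H^{3/2}$ in the noise. For short lookahead we show that the earlier bound is false. Our lower bounds also establish Goodhart's law for the worst-case regret itself, followed by a second descent.

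## 1. Introduction

Human drivers are boundedly rational, so an AV can predict them only approximately. A common response is to optimize a short action sequence against the predictions, close it with a learned value function, and replan after each step. A longer plan relies less on the value function and more on the predictions.

Wang, Fang and Zhang [1] analyzed this trade-off for prediction errors $\mathcal N(\mu_A,\sigma_A^2I_m)$. Their main result, Theorem 4.6, bounds the AV's average regret over $T$ interactions by

$$\sum_{l=1}^L(V_{\max}+lR_{\max})\gamma^l\sqrt{\tfrac{l^2(l+1)^2}{4}\|\mu_A\|^2+\tfrac{l(l+1)}2m\sigma_A^2}\;+\;O(1/T).\tag{1}$$

Their bound first falls and then rises with $L$, which they interpret as Goodhart's law. An upper bound alone cannot show that the regret behaves this way. We therefore ask: *1) What is the true worst-case regret of this planner? 2) Which errors, if any, make a longer lookahead harmful?*

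Our contributions are as follows.

**(1) We find the worst-case regret exactly.** Theorem 4.1 gives a closed formula for non-linear Lipschitz systems, with no quadratic-reward, Gaussian or diffusion assumption. It also gives the exact worst-case gap in each interaction when the HV's behavior is random.

**(2) We find the order of the regret in the diffusion case and describe its dynamics.** Theorem 4.2 replaces (1) by a bound that is tight in all parameters. Corollary 5.1 shows that the worst-case regret can fall, rise and fall again as $L$ grows, and locates the first minimum.

## 2. Related Work

**HV-AV Interaction.** Planning against a model of the human's response was developed by Sadigh et al. [2]. We take the planner, the error model and the regret from [1].

**Model-based RL.** The loss of order $\gamma^L\delta/(1-\gamma)$ from a terminal error $\delta$ is classical [3, 4]. Wasserstein bounds on the effect of model error appear in [5, 6, 7]. Lobel and Parr [8] found the exact worst-case error of policy *evaluation* under total variation error. For linear-quadratic control, the upper bounds of [9] often favor a horizon of $1$ or $\infty$. Lu et al. [10] give matching orders for planning with transition predictions, which is a different problem from the regret of the present planner.

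Sikchi et al. [11] bound the loss of lookahead with a fixed terminal value. Their bound vanishes when the model and the value are exact. Theorem 4.1 shows that no such bound covers optimization over action sequences in stochastic systems.

**Open-loop Planning with Replanning.** The planner is a form of open-loop feedback control. The closest analysis we know is that of Li, Park and Levine [12], who execute the first action of a chunk learned from off-policy data. At the Bellman fixed point they prove an $O(\varepsilon H^2/(1-\gamma^L))$ bound under a total variation condition, and matching orders under a condition on the variability of returns in the data. Our hypotheses concern the dynamics and are not comparable with theirs. To our knowledge, no earlier result gives the exact joint cost of model error, open-loop planning and finitely many value updates.

Two ideas in our proofs have precedents. Acting on an independent copy of an unobserved state appears in the analysis of delayed control [13]. Our hard instances make the planner pay to push a decision beyond its window, a version of Berliner's horizon effect [14].

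## 3. Preliminary

**System.** The state is $x=(q,z)$. The *mode* $q$ lies in a standard Borel space and holds whatever the HV does not influence, such as a clock. It may be trivial. The component $z$ lies in a finite-dimensional normed space.

The AV chooses $u$ from a finite set. The HV plays $h(x,u)+e$, where $h$ is its nominal response and $e\in\mathbb R^m$ is a deviation. After substituting $h$, the AV's reward is $r(x,u,e)$ and the next state is

$$f(x,u,e)=\big(g(q,u),\,F(q,z,u,e)\big).$$

All maps and policies are Borel.

**Value Function.** In the real system the deviations are i.i.d. with law $\nu$. We write $V^\pi$ and $V^*$ for the real values, with discount $\gamma\in(0,1)$.

**Notations.** We put $H=1/(1-\gamma)$ and $l\wedge n=\min(l,n)$. The norm on $\mathbb R^m$ is Euclidean, and $W_1$ is the Wasserstein distance. We write $\kappa=\mathbf E\|Z\|\asymp\sqrt m$ for $Z\sim\mathcal N(0,I_m)$. The symbol $\asymp$ hides absolute constants only.

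### 3.1 Modeling AV-HV Interaction

**AV's Prediction of HV's Actions.** The AV predicts i.i.d. deviations with law $\hat\nu$. Both $\nu$ and $\hat\nu$ have finite first moments. The *Gaussian case* is

$$\nu=\mathcal N(0,\sigma_H^2I),\qquad \hat\nu=\mathcal N\big(\mu_A,(\sigma_H^2+\sigma_A^2)I\big),$$

where $\sigma_H$ is the noise due to bounded rationality. The regret in [1] holds the HV's behavior fixed. This corresponds to absorbing that behavior into $h$, so that $\nu$ is the point mass at $0$ and $\sigma_H=0$. We call this the *conditioned case*.

**AV's Decision Making via $L$-step Lookahead.** Let

$$\mathcal B_uW(x)=\mathbf E_{e\sim\nu}\big[r(x,u,e)+\gamma W(f(x,u,e))\big],$$

and define $\hat{\mathcal B}_u$ in the same way with $\hat\nu$. Optimization over sequences of $k$ actions is the operator

$$\mathcal A_kW(x)=\max_{u_0,\dots,u_{k-1}}\hat{\mathcal B}_{u_0}\cdots\hat{\mathcal B}_{u_{k-1}}W(x),\qquad \mathcal A_0W=W.$$

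In interaction $t$ the AV computes $\hat V_t=\mathcal A_L\hat V_{t-1}$, and $\hat\pi_t(x)$ is the first action of any maximizing sequence. This is the recursion of [1], written with state values. The performance gap and the regret are

$$\operatorname{Reg}_A(t)=\mathbf E_x\big[V^*(x)-V^{\hat\pi_t}(x)\big],\qquad \mathcal R_A(T)=\frac1T\sum_{t=1}^T\operatorname{Reg}_A(t),$$

where $x$ is drawn from an initial distribution.

**Assumption 3.1 (Lipschitz System).** The quantities $F(q,0,u,0)$ and $r((q,0),u,0)$ are bounded. For constants $\rho,\ell,\lambda\ge0$ with $\gamma\rho<1$,

$$\|F(q,z,u,e)-F(q,z',u,e')\|\le\rho\|z-z'\|+\|e-e'\|,$$

$$|r((q,z),u,e)-r((q,z'),u,e')|\le\ell\|z-z'\|+\lambda\|e-e'\|.$$

It follows that $V^*$ is $K$-Lipschitz in $z$, where $K=\ell/(1-\gamma\rho)$. The proof in [1, Appendix A] also uses Lipschitz values, with $V_{\max}$ in the role of $K$.

**Assumption 3.2 (Initial Value Error).** $\sup(\hat V_0-V^*)-\inf(\hat V_0-V^*)\le\delta$.

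The initial error in [1] is measured by its mean. The mean cannot control the regret, since adding a constant to $\hat V_0$ changes the mean and changes no decision.

## 4. Characterization of AV's Learning Performance

### 4.1 Regret in the Non-linear Case

For independent $e\sim\nu$ and $\hat e,\hat e'\sim\hat\nu$, put

$$w=W_1(\nu,\hat\nu),\qquad \bar w=\mathbf E\|e-\hat e\|,\qquad \Delta=\mathbf E\|\hat e-\hat e'\|.$$

Let $N=\sum_{i=0}^{L-2}\rho^i$, so that $N=0$ when $L=1$. Define

$$\theta=(\lambda+\gamma K)w,\qquad \Xi_L=K\,\frac{\gamma^LN\Delta+(\gamma-\gamma^L)(\bar w-w)}{1-\gamma^L},\qquad \Gamma=\frac1T\sum_{t=1}^T\gamma^{Lt}.$$

A supremum below ranges over all systems and initial values satisfying Assumptions 3.1 and 3.2, all initial distributions, and all choices of maximizers.

**Theorem 4.1 (Exact Regret of AV's Decision Making).** *Fix $\gamma,\rho,\ell,\lambda,\delta,\nu,\hat\nu$ and $L\ge1$. For every $t\ge1$,*

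$$\sup\operatorname{Reg}_A(t)=\frac{2\theta+\gamma^{Lt}\delta+(1-\gamma^{Lt})\,\Xi_L}{1-\gamma}.\tag{2}$$

*Consequently, for every $T\ge1$,*

$$\sup\mathcal R_A(T)\le\frac{2\theta+\Gamma\delta+(1-\Gamma)\,\Xi_L}{1-\gamma}.\tag{3}$$

*In the conditioned case, (3) is an equality.*

The proof is in Appendices A–C. In the conditioned Gaussian case, $w=\bar w=\mathbf E\|\mu_A+\sigma_AZ\|$ and

$$\Xi_L=\sqrt2\,\kappa\sigma_AK\,\frac{\gamma^LN}{1-\gamma^L}.$$

**Bias Does Not Compound.** In this case $\mu_A$ enters only through $\theta$, which does not depend on $L$. The term $\Xi_L$ is the price of planning with action sequences, and it vanishes at $L=1$. For $\rho=1$, $\gamma\ge1/2$ and $2\le L\le H$, it is of order $HK\kappa\sigma_A$. Thus passing from $L=1$ to $L=2$ can multiply the long-run regret by a factor of order $H$.

**Impact of Bounded Rationality.** Suppose the AV knows the law of a random HV exactly and starts from $V^*$. Then $\theta=\delta=0$, but $\bar w=\Delta>0$. The worst-case gap is therefore positive for every $L\ge2$.

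### 4.2 Regret in the Diffusion Case

In [1] the state prediction error is postulated to be a diffusion. We make this precise as follows. A *diffusion system* has Euclidean $z\in\mathbb R^m$ and

$$F(q,z,u,e)=z+d(q,u)+e.$$

The maps $g$, $d$ and $r$ may be non-linear. Under any action sequence, the predicted state is the nominal state plus a random walk. Put

$$\bar\sigma=\kappa\sqrt{\sigma_A^2+2\sigma_H^2},\qquad M_p(n)=\sum_{l\ge0}\gamma^l(l\wedge n)^p.$$

We have $M_1(n)\le H^2$ and, by Jensen's inequality, $M_{1/2}(n)\le H^{3/2}$.

**Theorem 4.2 (Regret in the Diffusion Case).** *In the Gaussian case, every diffusion system satisfying Assumptions 3.1 and 3.2 has*

$$\mathcal R_A(T)\le H(2\lambda w+\Gamma\delta)+\frac{2\ell}T\sum_{t=1}^T\Big(\|\mu_A\|M_1(Lt)+\bar\sigma M_{1/2}(Lt)\Big)+\ell\bar\sigma H^2\gamma^L\sqrt{2L}.\tag{4}$$

*If $\sigma_H=0$, the supremum of $\mathcal R_A(T)$ over diffusion systems and over biases of norm at most $\|\mu_A\|$ is at least one sixth of the right side.*

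The proof is in Appendix D.

**Comparison with the Earlier Bound.** Take $\sigma_H=0$, $\gamma\ge1/2$ and $\lambda\le\ell$, and identify $R_{\max}=\ell$ and $V_{\max}=\ell H$. The terms that persist as $T\to\infty$ have the following orders.

| Lookahead | Bound (1) | Bound (4) |
|---|---|---|
| $L\le H$ | $\ell H(L^3\Vert\mu_A\Vert+L^2\bar\sigma)$ | $\ell H^2(\Vert\mu_A\Vert+\sqrt L\,\bar\sigma)$ |
| $L\ge2H\ln H$ | $\ell(H^4\Vert\mu_A\Vert+H^3\bar\sigma)$ | $\ell(H^2\Vert\mu_A\Vert+H^{3/2}\bar\sigma)$ |

So (4) is of smaller order once $L\gg H^{2/3}$. For short lookahead (1) is the smaller expression, but it is not a valid bound.

*Remark 4.3.* Appendix E gives a system with bounded rewards of the quadratic form required in [1], with $L=1$, $\gamma=0.95$, $\mu_A=0$ and $\hat V_0=V^*$. For small $\sigma_A$ its regret exceeds $144\sigma_A$, while Theorem 4.6 of [1] gives $39.9\sigma_A+O(\sigma_A^2)$.

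## 5. Regret Dynamics in Mixed Autonomy

**Impact of the Value Updates.** Formula (2) interpolates between $\delta$ and $\Xi_L$. Further updates lower the worst-case gap when $\delta>\Xi_L$ and raise it when $\delta<\Xi_L$.

**Goodhart's Law and Lookahead Length.** If $\sigma_A=\sigma_H=0$, the worst-case regret in Theorem 4.1 equals $H(2\theta+\Gamma\delta)$, which is nonincreasing in $L$. Bias alone therefore gives no Goodhart effect in that class. Noise does give one.

**Corollary 5.1 (Goodhart's Law and a Second Descent).** *Let $\sigma_H=0$, $\mu_A=0$, $\lambda=0$, $\ell\bar\sigma>0$, $\gamma\ge1/2$ and $T\ge H$. Suppose that $D=\delta/(\ell\bar\sigma T)$ lies in $[1,H^{3/2}]$. The worst-case regret over diffusion systems satisfies*

$$\frac{\sup\mathcal R_A(T)}{\ell\bar\sigma H^2}\asymp\begin{cases}D/L+\sqrt L,&1\le L\le H,\\ H^{-1/2},&L\ge2H\ln H.\end{cases}$$

When $1\ll D\ll H^{3/2}$, the normalized regret starts at order $D$ and falls to order $D^{1/3}$ at $L\asymp D^{2/3}$. It then rises to order $\sqrt H$ at $L\asymp H$, and finally falls to order $H^{-1/2}$. The proof is in Appendix E.

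**Reducing the Regret.** The AV can remove $\Xi_L$ by planning on the mean prediction. Indeed, if $\hat\nu$ is the point mass at $\mu_A$, then $\Delta=0$ and $\bar w=w$. In the conditioned case the worst-case regret in Theorem 4.1 becomes $H\big(2(\lambda+\gamma K)\|\mu_A\|+\Gamma\delta\big)$.

## 6. Conclusion

We determined the worst-case regret of the lookahead planner of [1], exactly for Lipschitz systems and within a constant factor for diffusion systems. The results separate prediction bias, which does not compound, from prediction spread, which produces Goodhart's law.

For a random HV, (2) is exact, but we have not shown that (3) or (4) is tight. Our extremal systems use rewards of linear growth and unfavorable tie-breaking. The worst case under a prescribed reward range may be smaller.

# Appendix

## A. Reduction to an Exact Initial Value

Fix $t$ and put $n=Lt$. Under any strategy, $\mathbf E\|z_k\|=O\big((1+k)\max(1,\rho)^k\big)$. All value functions below are $O(1+\|z\|)$, uniformly in $q$. Hence all discounted series converge absolutely and their remainders vanish.

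Each $\mathcal A_k$ is monotone and satisfies $\mathcal A_k(W+c)=\mathcal A_kW+\gamma^kc$ for constants $c$. It preserves $K$-Lipschitz continuity in $z$, because $\ell+\gamma\rho K=K$. Moving a maximum inside an expectation gives $\mathcal A_{j+k}W\le\mathcal A_j\mathcal A_kW$.

Let $\bar r(x,u)$ and $\hat r(x,u)$ be the mean rewards under $\nu$ and $\hat\nu$. Then $|\hat r-\bar r|\le\lambda w$. For $K$-Lipschitz $W$ we also have $|\hat{\mathcal B}_uW-\mathcal B_uW|\le\theta$.

Put $U=\mathcal A_L^tV^*$. Let $Q(x,u)$ be the same maximum with the first action fixed to $u$.

**Planned Values.** Define $\iota(l)=L\lfloor l/L\rfloor$ for $l<n$, and $\iota(l)=l$ for $l\ge n$. Consider the following control problem:

- The deviations $e_i$ are independent, with law $\hat\nu$ for $i<n$ and law $\nu$ for $i\ge n$.
- The action $u_l$ may depend only on $(e_i)_{i<\iota(l)}$.

Backward induction over the $t$ blocks shows that its optimal value is $U(x)$, and is $Q(x,u)$ if $u_0=u$ is imposed. Independent randomization does not increase these values. We call expected returns in this problem *planned values*.

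**Lemma A.1.** *Suppose $V^*-U\le a$ and $Q(\cdot,u)-\mathcal B_uU\le b$ for all $u$. Then $V^*-V^{\hat\pi_t}\le a+H(b+\gamma^n\delta)$.*

*Proof.* After adding a constant, we may assume $V^*\le\hat V_0\le V^*+\delta$. The AV's score for a first action $u$ then lies between $Q(x,u)$ and $Q(x,u)+\gamma^n\delta$. Therefore

$$U(x)\le Q(x,\hat\pi_t(x))+\gamma^n\delta\le\mathcal B_{\hat\pi_t(x)}U(x)+b+\gamma^n\delta.$$

Iterating gives $U\le V^{\hat\pi_t}+H(b+\gamma^n\delta)$. ∎

## B. Proof of Theorem 4.1: Upper Bound

We show that Lemma A.1 applies with

$$a=\theta\sum_{i<n}\gamma^i+\gamma K(\bar w-w)\sum_{\substack{i<n\\ i\not\equiv L-1}}\gamma^i,\qquad b=\theta(1+\gamma^n)+KN\Delta\sum_{k=1}^t\gamma^{kL}.\tag{5}$$

All congruences are modulo $L$. Summing the geometric series shows that $a+H(b+\gamma^n\delta)$ is the right side of (2).

**Part 1. The Bound $a$.** Run an optimal policy of the real system from $x$ with deviations $e_0,\dots,e_{L-1}$. Its first $L$ actions depend only on $e_0,\dots,e_{L-2}$.

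Apply the same actions with predicted deviations $\hat e_0,\dots,\hat e_{L-1}$. Take $(e_{L-1},\hat e_{L-1})$ to be an optimal coupling, and take this pair and all the other deviations to be independent. The predicted deviations are then independent of the actions. So their expected return, with terminal value $V^*$, is at most $\mathcal A_LV^*(x)$.

The two trajectories have the same modes, and

$$\|z_l-\hat z_l\|\le\sum_{i<l}\rho^{l-1-i}\|e_i-\hat e_i\|.$$

In expectation the rewards can be replaced by $\bar r$ and $\hat r$. In the difference of the two returns, the coefficient of $\|e_i-\hat e_i\|$ is at most

$$\sum_{l=i+1}^{L-1}\gamma^l\ell\rho^{l-1-i}+\gamma^LK\rho^{L-1-i}=\gamma^{i+1}K.$$

The mean of $\|e_i-\hat e_i\|$ is $\bar w$ for $i<L-1$ and $w$ for $i=L-1$. Hence

$$\mathcal A_LV^*\ge V^*-\theta\sum_{i<L}\gamma^i-\gamma K(\bar w-w)\sum_{i<L-1}\gamma^i.$$

Iterating $t$ times gives $V^*-U\le a$.

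**Part 2. The Bound $b$.** We first claim that, for $K$-Lipschitz $W$,

$$\mathcal A_LW\ge\mathcal A_{L-1}\mathcal A_1W-\gamma^{L-1}KN\Delta.\tag{6}$$

Fix $L-1$ actions attaining $\mathcal A_{L-1}\mathcal A_1W(x)$. Let $X$ and $X'$ be independent predicted states after these actions. They share a mode, and the mean distance between their $z$-components is at most $N\Delta$. If $u(X')$ attains $\mathcal A_1W(X')$, then

$$\max_u\mathbf E\,\hat{\mathcal B}_uW(X)\ge\mathbf E\,\hat{\mathcal B}_{u(X')}W(X)\ge\mathbf E\,\mathcal A_1W(X')-KN\Delta.$$

Appending the best $u$ to the fixed actions proves (6).

Now apply (6) to each of the $t$ blocks and regroup the operators. With $\varepsilon=KN\Delta\sum_{k=1}^t\gamma^{kL-1}$,

$$\begin{aligned}U+\varepsilon&\ge(\mathcal A_{L-1}\mathcal A_1)^tV^*\\&=\mathcal A_{L-1}(\mathcal A_1\mathcal A_{L-1})^{t-1}\mathcal A_1V^*\\&\ge\mathcal A_{L-1}\mathcal A_L^{t-1}V^*-\gamma^{n-1}\theta.\end{aligned}$$

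The last step uses $\mathcal A_1\mathcal A_{L-1}\ge\mathcal A_L$ and $\mathcal A_1V^*\ge V^*-\theta$. Finally,

$$Q(\cdot,u)\le\hat{\mathcal B}_u\mathcal A_{L-1}\mathcal A_L^{t-1}V^*\le\hat{\mathcal B}_uU+\gamma\varepsilon+\gamma^n\theta\le\mathcal B_uU+b.\qquad∎$$

## C. Proof of Theorem 4.1: Lower Bound

We run three systems in parallel with the same deviations. Actions are triples, and rewards and initial values are added. The operators $\mathcal A_k$ act separately on the summands, so a triple of maximizers is a maximizer and the gaps add. Only the third system has a $z$-component. At any mode, actions not mentioned duplicate one that is.

By Kantorovich–Rubinstein duality there is a 1-Lipschitz $\psi$ with $\int\psi\,d\nu=0$ and $\int\psi\,d\hat\nu=w$.

**Part 1. Reward Error.** Take one state and two actions, with rewards $-\lambda\psi(e)$ and $\lambda\psi(e)-2\lambda w$. Let $\hat V_0=V^*=0$. The actions tie under $\hat\nu$. Choosing the second gives gap $2\lambda wH$ in every interaction.

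**Part 2. Initial Value Error.** Take a start state $o$ with a free exit to a sink. For each $j\le T$, add a chain $(j,0),\dots,(j,jL)$ whose last state is absorbing.

From $o$ or $(j,0)$, the AV may *wait*: it moves to $(j,0)$ and pays $\delta\gamma^{jL}$. From $(j,0)$ it may instead start along the chain, which is free and offers no further choices. There are no other rewards, so $V^*=0$. Let $\hat V_0=\delta$ at the states $(j,jL-1)$, and $\hat V_0=0$ elsewhere.

This system is deterministic, so interaction $t$ maximizes over paths of length $n$. A path from $o$ that ends at $(j,jL-1)$ has $j\le t$, and so pays at least $\delta\gamma^n$. Thus every path from $o$ has value at most $0$. Waiting once and then following chain $t$ has value $0$.

From $(t,0)$, following the chain at once has value $0$, and so does waiting once first. The AV may therefore wait at $(t,0)$ forever. The gap is $H\gamma^{Lt}\delta$, simultaneously for all $t\le T$.

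**Part 3. Transition Error.** It remains to approach $a+Hb$ when $\lambda=0$ and $\hat V_0=V^*$. Put $\alpha=\gamma K$ and $\varphi(v)=\mathbf E\|\hat e-v\|$. For a finite set $C\subset\mathbb R^m$ containing $0$, define

$$G(e)=\max_{v\in C}\big(\varphi(v)-\|e-v\|\big),\qquad\Delta_C=\int G\,d\hat\nu\ge0,\qquad\bar w_C=\int G\,d\nu.$$

Since $\varphi$ is 1-Lipschitz, $G$ increases to $\varphi$ as $C$ increases to a dense set. Hence $\Delta_C\to\Delta$ and $\bar w_C\to\bar w$. Let $a_t$ and $b_t$ be the quantities (5) with $\lambda=0$ and with $\Delta_C,\bar w_C$ in place of $\Delta,\bar w$.

*Dynamics.* The component $z$ consists of an account $z_0\in\mathbb R$ and registers $z_1,\dots,z_{L-1}\in\mathbb R^m$, with norm $|z_0|+\sum_i\|z_i\|$. Each step uses the current deviation $e$ for exactly one of the following operations.

- A *gain* adds $\psi(e)$ to the account.
- A *loss* adds $-\psi(e)$ to the account.
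- A *bet with delay $k$* writes $e$ into a free register $z_i$. It is settled $k$ steps later: the AV names a guess $v\in C$, and the account receives
$$\rho^{k-1}(\varphi(v)-\bar w_C)-\|z_i-\rho^{k-1}v\|.$$

A step proceeds in this order:

1. Due bets are settled and their registers are cleared.
2. The AV receives $\ell$ times the account, less any fee.
3. All coordinates are multiplied by $\rho$.
4. The operation on $e$ is performed.

Settlement is nonexpansive in $z$, so Assumption 3.1 holds. At settlement the register contains $\rho^{k-1}e$, so a bet pays $\rho^{k-1}\big(\varphi(v)-\|e-v\|-\bar w_C\big)$.

A unit that is in the account when the reward at time $i$ is paid contributes $\gamma^iK$ to the return. The return is therefore a sum of contributions from the operations and the fees. Call a bet placed at time $i$ *informed* if $i<\iota(i+k)$, and *blind* otherwise. With optimal guesses, an operation at time $i<n$ has planned value $\alpha\gamma^i$ times the following factor.

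| Gain | Loss | Informed bet | Blind bet |
|---|---|---|---|
| $w$ | $-w$ | $(\gamma\rho)^{k-1}(\Delta_C-\bar w_C)$ | $-(\gamma\rho)^{k-1}\bar w_C$ |

At times $i\ge n$, and in the real system, every operation has mean $0$ under optimal guesses.

*Tracks.* A track is a fixed infinite schedule of operations, indexed by the time $i\ge0$ since entry. The only choices on a track are the guesses.

- The *good track* has a bet with delay $1$ when $i\not\equiv L-1$, and a loss otherwise. Entered at time $0$, all its bets before time $n$ are blind. Its planned value is $-a_t$, and its real optimal value is $0$.
- *Track $j$* has a bet when $i<jL$ and $i\not\equiv L-1$, settled at the next index congruent to $L-1$. All its other operations are losses.

Let $P_j^p$ be the planned value in interaction $j$ of track $j$ entered at time $p$, discounted to the time of entry. For $p=0$ all bets are blind, and for $p=1$ all are informed. The loss with index $jL-1$ falls before time $jL$ only when $p=0$, and every other loss contributes equally in the two cases. Therefore

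$$P_j^1-P_j^0=KN\Delta_C\sum_{k=1}^j\gamma^{kL-1}+\gamma^{jL-1}\alpha w.\tag{7}$$

*Choices.* Define the fees

$$c_j=\alpha w+\gamma P_j^1-P_j^0,\qquad\xi_j=P_j^0+a_j.$$

Their signs play no role. Fix a finite index set $J$. For each $j\in J$ there is a mode $s_j$, at which the AV either enters track $j$ or *waits*. Waiting performs a gain, costs $c_j$, and leads to $s_j$.

The system starts at a mode $o$ with $z=0$. There the AV either enters the good track, or takes a waiting step into some $s_j$ at the extra fee $\xi_j$.

*One interaction.* Take $J=\{t\}$. At $s_t$ the current account adds the same amount to every plan, so we ignore it. Entering the track has planned value $P_t^0$. Waiting once and then entering has planned value $\alpha w-c_t+\gamma P_t^1=P_t^0$. So waiting is a maximizer.

At $o$, waiting has planned value at least $P_t^0-\xi_t=-a_t$, so it is a maximizer there too. The AV may thus wait forever. Since $V^*(o,0)\ge0$, its gap is at least

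$$\xi_t+Hc_t=a_t+H\big(\alpha w+\gamma(P_t^1-P_t^0)\big)=a_t+Hb_t,$$

by (7). Letting $C$ increase and adding Parts 1 and 2 proves (2).

*All interactions at once.* In the conditioned case, take $J=\{1,\dots,T\}$. Now $\bar w_C=G(0)=w$, so $a_t=\alpha w\sum_{i<n}\gamma^i$. It suffices to show that, in interaction $t$, every plan from $o$ through any $s_j$ has planned value at most $-a_t$. Waiting into $s_t$ then remains a maximizer.

Add $\alpha w\gamma^i$ to the planned value at each time $i<n$, and call the result the *excess*. A loss always has excess $0$. A waiting step at time $i$ has excess at most $\gamma^i(2\alpha w-c_j)$. The excess of a bet is largest when it is informed and placed before time $n$, because $\Delta_C\ge0$ and $\gamma\rho<1$.

So in every interaction and for every entry time, the excess of track $j$, discounted to entry, is at most

$$Y_j=P_j^1+\alpha w\sum_{i<jL-1}\gamma^i.$$

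Entry at time $0$ in interaction $j$ has excess $\xi_j$, so $\xi_j\le Y_j$.

Let $\Phi(y)=2\alpha w-c_j+\gamma y$. The definitions give $\Phi(Y_j)=\xi_j\le Y_j$. Since $\Phi$ is increasing, its iterates satisfy $\Phi^p(Y_j)\le\xi_j$ for all $1\le p\le\infty$.

A plan that waits $p$ times has excess at most $\Phi^p(Y_j)-\xi_j\le0$, including the extra fee. The same holds for a random entry time, since each decision is independent of the current and later deviations. The planned value is the excess minus $a_t$, so it is at most $-a_t$.

One system therefore has gap at least $a_t+Hb_t$ for all $t\le T$. Letting $C$ increase and adding Parts 1 and 2 gives equality in (3). ∎

## D. Proof of Theorem 4.2

Put $\sigma^2=\sigma_A^2+\sigma_H^2$ and $y_l=\sum_{0\le i<l}e_i$. Write $x+y$ for $(q,z+y)$. The state at time $l$ is $x_l+y_l$, where $x_l$ is the trajectory with the same actions and zero deviations. Let $r_l=\hat r$ for $l<n$ and $r_l=\bar r$ otherwise. Then

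$$U(x)=\max\mathbf E\sum_l\gamma^lr_l(x_l+y_l,u_l),$$

where the maximum is over the strategies of Appendix A.

**Part 1. The Bound $a$.** Draw independent $e_0',\dots,e_{n-1}'\sim\nu$. Run a real optimal strategy on the sequence $(e_0',\dots,e_{n-1}',e_n,e_{n+1},\dots)$. This is an admissible randomized strategy for $U$.

At time $l$ the two states differ by a Gaussian vector with mean $(l\wedge n)\mu_A$ and covariance $(l\wedge n)(\sigma_A^2+2\sigma_H^2)I$. So we may take

$$a=\lambda wH(1-\gamma^n)+\ell\|\mu_A\|M_1(n)+\ell\bar\sigma M_{1/2}(n).$$

**Part 2. The Bound $b$.** We have $Q(x,u)=\hat r(x,u)+\gamma U'(f(x,u,0))$, where

$$U'(x)=\max\mathbf E\sum_l\gamma^lr_{l+1}(x_l+y_{l+1},u_l)$$

and $u_l$ may now depend on $(e_i)_{i<\iota(l+1)}$. For an independent $e_*\sim\nu$, we also have

$$\mathcal B_uU(x)=\bar r(x,u)+\gamma\,\mathbf EU(f(x,u,0)+e_*).$$

Thus we may take $b=\lambda w+\gamma\sup_x[U'(x)-\mathbf EU(x+e_*)]$.

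To bound the supremum, we feed an optimal strategy for $U'(x)$ with deviations delayed by one block. Draw further independent $e_{-L},\dots,e_{-1}\sim\hat\nu$, and set

$$\tilde e_i=e_{i-L}\ \ (i<n),\qquad\tilde e_n=e_*,\qquad\tilde e_i=e_{i-1}\ \ (i>n).$$

The sequence $(\tilde e_i)_{i\ge0}$ has the same law as $(e_i)_{i\ge0}$. Let $\tilde y_l$ be its partial sums, and let $u_l$ be the actions of that strategy on $\tilde e$.

For $l<n$ we have $\iota(l+1)\le\min(n,\iota(l)+L)$. For $l\ge n$, the variables $\tilde e_0,\dots,\tilde e_l$ involve no $e_i$ with $i\ge l$. So, given $e_*$ and $e_{-L},\dots,e_{-1}$, these actions are admissible for $U(x+e_*)$. Hence

$$U'(x)-\mathbf EU(x+e_*)\le\sum_l\gamma^l\,\mathbf E\big[r_{l+1}(x_l+\tilde y_{l+1},u_l)-r_l(x_l+e_*+y_l,u_l)\big].$$

The functions $r_{l+1}$ and $r_l$ differ only at $l=n-1$, which costs at most $\gamma^{n-1}\lambda w$. The difference in their arguments is bounded in three ranges.

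- For $l\le L-2$, both $x_l$ and $u_l$ are deterministic, so only the laws of the two Gaussian vectors matter. Their $W_1$ distance is at most
$$\|\mu_A\|+\kappa\Big(\sigma\sqrt{l+1}-\sqrt{l\sigma^2+\sigma_H^2}\Big)\le\|\mu_A\|+\bar\sigma\big(\sqrt{l+1}-\sqrt l\big).$$

- For $L-1\le l<n$, the difference is $\sum_{i=-L}^{-1}e_i-\sum_{i=l-L+1}^{l-1}e_i-e_*$. It has mean $\mu_A$ and covariance $\big((2L-1)\sigma^2+\sigma_H^2\big)I$. Its mean norm is at most $\|\mu_A\|+\bar\sigma\sqrt{2L}$.

- For $l\ge n$, the difference is $\sum_{i=-L}^{-1}e_i-\sum_{i=n-L}^{n-1}e_i$. Its mean norm is at most $\bar\sigma\sqrt{2L}$.

Sum these bounds and use $M_p(n)=H\sum_{l=1}^n\gamma^l\big(l^p-(l-1)^p\big)$. This gives

$$Hb\le\lambda wH(1+\gamma^n)+\ell\|\mu_A\|M_1(n)+\ell\bar\sigma M_{1/2}(n)+\ell\bar\sigma H^2\gamma^L\sqrt{2L}.$$

Lemma A.1 and averaging over $t$ prove (4).

**Part 3. The Lower Bound.** Let $\sigma_H=0$. Write the right side of (4) as $E_0+E_1+E_2+E_3$. Here $E_0=H(2\lambda w+\Gamma\delta)$, the terms $E_1$ and $E_2$ contain $M_1$ and $M_{1/2}$, and $E_3$ is the last term. Both systems below have $d=0$ and $\hat V_0=V^*$, and start at $z=0$. In reality $z$ stays at $0$.

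*First system.* At time $0$ the AV chooses between two absorbing modes, with rewards $\ell\|z\|$ and $-\ell\|z\|$. Entering the first costs

$$c=2\ell\max\{\|\mu_A\|M_1(Lt_0),\ \bar\sigma M_{1/2}(Lt_0)\},\qquad t_0=\lfloor T/2\rfloor+1.$$

Before the fee, the planned values are $\pm\ell\sum_l\gamma^l\mathbf E\|y_{l\wedge n}\|$. Convexity and symmetry give $\mathbf E\|y_l\|\ge\max(l\|\mu_A\|,\bar\sigma\sqrt l)$. So the AV may pay the fee for every $t\ge t_0$, and its regret is at least $c/2$.

The functions $M_1$ and $M_{1/2}$ are concave and nondecreasing, and $t_0\ge(T+1)/2$. Hence $c\ge\max(E_1,E_2)$. Running the systems of Parts 1 and 2 of Appendix C in parallel gives regret at least $E_0+\max(E_1,E_2)/2$.

*Second system.* Take the bias to be $0$. At the start mode the AV may wait there at a fee $c$, or leave. Exactly $L-1$ steps after the step at which it leaves, it chooses $v$ from a finite set $C$ of unit vectors. From that step on it receives $\ell\langle v,z\rangle$ per step.

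Leaving at once has planned value $0$, because $v$ is chosen before any deviation is observed. Waiting once lets $v$ depend on $y_L$, and has planned value

$$-c+\ell H\gamma^L\sigma_A\sqrt L\;\mathbf E\max_{v\in C}\langle v,Z\rangle.$$

Choose $c$ to make this zero. The AV may then wait forever in every interaction, with gap at least $Hc$. As $C$ fills the sphere, $Hc\to E_3/\sqrt2$.

Together, the two systems show that $E_0+E_1+E_2+E_3$ is at most $4+\sqrt2<6$ times the supremum. ∎

## E. Proofs of Corollary 5.1 and Remark 4.3

**Corollary 5.1.** By Theorem 4.2, it suffices to estimate the right side of (4).

For $L\le H$ we have $\gamma^L\ge1/4$, $1-\gamma^L\asymp L/H$ and $1-\gamma^{LT}\asymp1$. Thus $\Gamma\asymp H/(LT)$, and the first term has order $\ell\bar\sigma H^2D/L$. The last term has order $\ell\bar\sigma H^2\sqrt L$ and dominates the middle term.

For $L\ge2H\ln H$ we have $\gamma^L\le H^{-2}$ and $\gamma^L\sqrt L\le H^{-1/2}$. So the first and last terms are $O(\ell\bar\sigma H^{3/2})$. Since $Lt\ge H$,

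$$H^{3/2}\ge M_{1/2}(Lt)\ge\sqrt H\sum_{l\ge H}\gamma^l\ge H^{3/2}/8.\qquad∎$$

**Remark 4.3.** Take $m=1$, $z'=z+e$, $L=1$, $\mu_A=\sigma_H=0$ and $\hat V_0=V^*$. There is a waiting mode and there are two absorbing modes, $+$ and $-$. The three actions are to wait, to commit to $+$, and to commit to $-$. Represent them by unit vectors. The system starts in the waiting mode with $z=0$.

Let $\chi$ be clipping to $[-1,1]$, and let $c=\gamma H\kappa\sigma_A/2$. The reward is $\|u\|^2-c$ in the waiting mode and $\|u\|^2\pm\chi(z)$ in the other two. For small $\sigma_A$ it lies in $[0,2]$, and it has the quadratic form required in [1]. We may take $R_{\max}=2$ and $V_{\max}=2H$, which also bounds the Lipschitz constants of the values.

Drop the constant $\|u\|^2$. By symmetry, committing at once has planned value $-c$. Waiting once and then committing to the sign of $e_0$ has planned value

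$$-(1+\gamma)c+\sum_{l\ge2}\gamma^l\,\mathbf E\big[\operatorname{sign}(e_0)\chi(y_{l\wedge n})\big]=-(1+\gamma)c+\gamma^2H\kappa\sigma_A+O(\sigma_A^2).$$

The error term is uniform in $n$, because $|y-\chi(y)|\le y^2$. For small $\sigma_A$, waiting is therefore strictly preferred in every interaction.

The real state never changes, so the AV waits forever and earns $-Hc$, whereas committing earns $-c$. The regret is at least $\gamma Hc=\gamma^2H^2\kappa\sigma_A/2$, with $\kappa=\sqrt{2/\pi}$. At $\gamma=0.95$ this exceeds $144\sigma_A$. The bound of [1] equals

$$\gamma(V_{\max}+R_{\max})\sigma_A+O(\sigma_A^2)=39.9\,\sigma_A+O(\sigma_A^2).\qquad∎$$
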